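# CHANCE-CONSTRAINED KNAPSACK WITH UNIFORM VOLUMES IS $\mathsf{NP}^{\mathsf{PP}}$-COMPLETE, EVEN WITH UNIT PROFITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chance-constrained knapsack problem (CCKP) asks for a most profitable set of items whose random total volume exceeds a capacity with probability at most $\alpha$. Xu, Zhang, Xu, and Long recently gave a nonparametric robust model of this problem, bounded its violation probability by an explicit formula, and decomposed the resulting approximation into deterministic knapsack problems. Their formula is exact for independent uniform volumes on intervals of a common length. We determine the cost of exactness when the lengths differ. For every fixed rational $\alpha\in(0,1/2)$, with data encoded in binary, the decision versions of their robust model and of the CCKP with independent uniform volumes are $\mathsf{NP}^{\mathsf{PP}}$-complete, even when all profits equal one. Hence exact probability and integer programming oracles together do not give a polynomial-time algorithm unless $\mathsf{NP}^{\mathsf{PP}}=\mathsf{P}^{\mathsf{PP}}$. Without any complexity assumption, an exact decomposition into binary programs with a bounded number of linear constraints in the original $n$ variables can require $2^{\Omega(\sqrt n/\log^3 n)}$ programs. The main construction uses a Vandermonde determinant to undo, on a short interval, the smoothing caused by adding uniform variables.

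**Key words.** knapsack problem, chance constraint, robust optimization, counting complexity, box spline

**MSC codes.** 90C15, 90C27, 90C60, 68Q17

## 1. Introduction

A knapsack problem with random volumes involves both a search over sets of items and the evaluation of a probability for each set. We study how these two tasks combine in the problem

$$\text{(CCKP)}\quad \max_{x\in\{0,1\}^n}\Big\{\sum_{i=1}^n c_ix_i:\ \pi(x)\le\alpha\Big\},\qquad \pi(x):=\mathrm{Prob}\Big(\sum_{i=1}^n\tilde a_ix_i>b\Big),\tag{1.1}$$

where the volumes $\tilde a_i$ are independent.

Xu, Zhang, Xu, and Long [18] describe each volume by its range and one statistic, the maximum average tail probability distribution (MATPD). This defines a distributionally robust problem, the DR-CCKP. They replace its worst-case violation probability by an upper bound computable in polynomial time, and they decompose the approximation into binary programs with three linear constraints each. The bound is tight for uniform volumes with equal interval lengths [18, Remark 3.4]. For unequal lengths they give a formula with exponentially many terms [18, Remark 3.5]. We ask whether a better bound, a better decomposition, or even free evaluation of that formula could yield an efficient exact method. Two lines of research bear on this question.

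The first concerns approximation. Goyal and Ravi [9] give an approximation scheme for normal volumes. De [5] gives one for volumes of bounded kurtosis, including uniform volumes, which relaxes the profit and the risk tolerance. The probability of a single solution admits fully polynomial approximation schemes [1, 13].

The second concerns exact evaluation. Computing the volume of a cube cut by a half-space is $\#\mathsf P$-hard, as shown by Dyer and Frieze [6] and Khachiyan [11]. This is the closest earlier result. Related results cover two-point volumes [12], two-stage programs [10], and stochastic bilevel knapsack problems [4]. For the CCKP, they leave open whether evaluation is the only obstacle, since a $\#\mathsf P$ oracle already solves every deterministic knapsack problem. The class that captures a search over the outcomes of counting is $\mathsf{NP}^{\mathsf{PP}}$, whose complete problems include probabilistic planning problems [14] and maximum a posteriori inference [16]. We know of no earlier completeness result of this kind for the CCKP.

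The difficulty is that hardness proofs for volume recover a count by postprocessing exact values, for example by interpolation. A chance constraint makes one comparison and permits no postprocessing. Moreover, a sum of many uniform variables has a very smooth distribution. Any count is masked by a much larger term, which is hard to compute and changes with the selected items. We construct instances in which this term is known and is identical for exponentially many selections.

We obtain three results, where $\alpha\in(0,1/2)$ is a fixed rational number and data are encoded in binary.

1. We construct a sum of $m$ uniform variables that locally undoes the smoothing by $\Omega(m^2/\log^6m)$ further uniform variables, up to a computable polynomial (Theorem 3.2).
2. We prove that the CCKP with uniform volumes and the DR-CCKP are $\mathsf{NP}^{\mathsf{PP}}$-complete, even with unit profits, and that testing one solution is $\mathsf{PP}$-complete (Theorem 2.1). With unit profits and either equal lengths or $\alpha=1/2$, the problem is solvable in polynomial time.
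3. We exclude exact mixed-integer linear formulations of polynomial size unless the polynomial hierarchy collapses. We also prove an unconditional lower bound for exact decompositions of the form used in [18] (Corollaries 5.1 and 5.2).

These results concern exact feasibility. The probabilities in our instances differ by exponentially small amounts, which is consistent with the approximation schemes above.

**Organization.** Section 2 states the main theorem and identifies the worst-case distribution. Section 3 constructs the sum that undoes smoothing. Section 4 gives the reduction. Section 5 derives the lower bounds for reformulations and examines the assumptions. Section 6 concludes.

**Notation.** The variables $U,U',U'',U_1,U_2,\dots$ are independent and uniform on $[0,1]$. For a binary vector $v$, $|v|$ is its number of ones. We write $\Delta_wF(y):=F(y)-F(y-w)$ and $T_j(y):=\max\{y,0\}^j/j!$, where $T_0$ is the indicator of $y>0$. Circuits consist of NAND gates and have at least one input. Their size counts inputs and gates.

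## 2. Complexity of the robust model for the CCKP

In the DR-CCKP of [18], the volumes are $\tilde a_i=\bar a_i+\hat a\tilde z_i$, with independent $\tilde z_i\in[-1,1]$. Given MATPDs $1/\mu_i$, where $0<\mu_i\le2$, the chance constraint must hold whenever the distribution function of each $\tilde z_i$ belongs to

$$\mathcal F_i:=\{F_i:\ F_i(y)\ge1-(1-y)/\mu_i\ \ \forall y\in[-1,1]\}.\tag{2.1}$$

All its data are rational. The *uniform CCKP* is (1.1) with integer data and with $\tilde a_i$ uniform on $[s_i,t_i]$, where $0\le s_i<t_i$. The decision version of either problem asks whether some feasible solution has profit at least a given integer $K$.

For a circuit $\varphi$ with inputs $(\xi,\zeta)\in\{0,1\}^p\times\{0,1\}^q$, let

$$f(\xi):=\#\{\zeta:\varphi(\xi,\zeta)=1\}.$$

Given $\varphi$ and an integer $1\le\kappa\le2^q$, it is $\mathsf{NP}^{\mathsf{PP}}$-complete to decide whether $f(\xi)\ge\kappa$ for some $\xi$. For $p=0$, this problem is $\mathsf{PP}$-complete [14, 17]. Completeness always refers to polynomial-time many-one reductions.

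**Theorem 2.1.** *Fix a rational $\alpha\in(0,1/2)$. The following hold for both the uniform CCKP and the DR-CCKP, with data encoded in binary.*

(i) *The decision version is $\mathsf{NP}^{\mathsf{PP}}$-complete, even if all profits equal one and all volumes are nonnegative.*

(ii) *Deciding whether a given $x$ is feasible is $\mathsf{PP}$-complete.*

*Proof.* First, we relate the two models. The function $\max\{0,1-(1-y)/\mu_i\}$ is the smallest member of $\mathcal F_i$, and it is the distribution function of the uniform law on $[1-\mu_i,1]$. Coupling each coordinate through its quantile function shows that, for every $x$, the worst case is attained when $\tilde a_i$ is uniform on $[\bar a_i+\hat a-\hat a\mu_i,\ \bar a_i+\hat a]$. Conversely, given intervals $[s_i,t_i]$ arise from

$$\hat a=\max_i(t_i-s_i)/2,\qquad \bar a_i=t_i-\hat a,\qquad \mu_i=(t_i-s_i)/\hat a.$$

Second, we prove membership. Since $\mathbb E\,T_j(y-wU)=\Delta_wT_{j+1}(y)/w$, positive lengths $w_1,\dots,w_m$ satisfy

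$$\mathbb E\,T_j\Big(y-\sum_{i=1}^m w_iU_i\Big)=\frac{\Delta_{w_1}\cdots\Delta_{w_m}T_{m+j}(y)}{\prod_iw_i}=\frac{1}{\prod_iw_i}\sum_{v\in\{0,1\}^m}(-1)^{|v|}T_{m+j}(y-w\cdot v).\tag{2.2}$$

The case $j=0$ is the classical formula underlying [18, Remark 3.5]. After clearing denominators, feasibility of $x$ is a sign condition on an exponentially long sum of polynomial-time computable integers. Such conditions are in $\mathsf{PP}$ [7]. Guessing $x$ places the decision version in $\mathsf{NP}^{\mathsf{PP}}$.

Third, Theorem 4.1 below gives hardness for the uniform CCKP, with $p=0$ for (ii). The first step transfers it to the DR-CCKP. To make the entire ranges $[\bar a_i-\hat a,\bar a_i+\hat a]$ nonnegative, add $2\hat a$ to every volume and $2K\hat a$ to $b$. This preserves the feasibility of selections of exactly $K$ items. These selections determine the answer, because profits are one and subsets of feasible selections are feasible. ∎

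The approximation in [18] has a decision version in $\mathsf{NP}$, and so does any refinement whose constraint can be checked in polynomial time. Theorem 2.1 identifies the complexity of the model that these methods approximate.

## 3. Recovering discrete information from a sum of uniform volumes

We exploit cancellation in (2.2) among the vertices on one hyperplane.

**Definition 3.1** (block). *A block of size $m$ and order $d$ consists of $A\in\mathbb Z_{>0}^m$, $B\in\mathbb Z_{>0}$, $e\in\mathbb Z_{\ge0}^m$, and integers $e_0\ge0$ and $g_1,\dots,g_d\ge1$, such that*

$$\sum_{v\in\{0,1\}^m:\ A\cdot v=B}(-1)^{|v|}z^{e\cdot v}=z^{e_0}\prod_{l=1}^d(1-z^{g_l}).\tag{3.1}$$

Comparing degrees gives $e_0\le\|e\|_1$. Substituting translation by $\theta$ for $z$ gives, for every function $F$,

$$\sum_{v:\ A\cdot v=B}(-1)^{|v|}F(y+\theta e_0-\theta e\cdot v)=\Delta_{\theta g_1}\cdots\Delta_{\theta g_d}F(y).\tag{3.2}$$

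Each uniform variable contributes one integration, while a block supplies $d$ differences. We therefore want the order to be much larger than the size.

**Theorem 3.2.** *Given a power of two $k\ge2$, one can compute in time polynomial in $k$ a block with*

$$4\le m=O(k\log^3k),\qquad m+4+\tbinom k2\le d=O(k^2),\qquad g_l=O(k),$$

*and with the following property. For $0<\theta\le1/(4\|e\|_1)$, put $w=A+\theta e$, $S=\sum_iw_iU_i$, and $B_\theta=B+\theta e_0$. Then*

$$\mathbb E\,T_3(B_\theta+y-S)=P(y)+\frac{\Delta_{\theta g_1}\cdots\Delta_{\theta g_d}T_{m+3}(y)}{\prod_iw_i}\qquad\forall\,|y|\le\tfrac14.\tag{3.3}$$

*Here $P$ is a polynomial of degree at most $m+3$. Its coefficients are bounded in absolute value by $2^{\mathrm{poly}(k)}$, uniformly in $\theta$. For rational $\theta$, they are computable in time polynomial in $k$ and the encoding length of $\theta$.*

*Proof.* First, we assemble the block. Lemma 3.3 below, applied to a sufficiently large constant, supplies a fixed *small block* of size $m_0$ and order $d_0\ge m_0+1$. Applied to $k$, it supplies a *large block* of size $m_1=O(k\log^3k)$ and order $\binom k2$. Take the large block, numbered $0$, and $c=m_1+4$ copies of the small block, numbered $1,\dots,c$, on disjoint variables. Then

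$$m=cm_0+m_1,\qquad d=cd_0+\tbinom k2,\qquad cd_0\ge m+4.$$

Let $\rho_i(v)$ be the left side minus the right side of the equation of block $i$. Choose an integer $J$, of polynomial encoding length, that exceeds all possible $|\rho_i(v)|$. Define $A$ and $B$ by

$$A\cdot v-B=\sum_{i=0}^cJ^i\rho_i(v).$$

This integer has the sign of the nonzero $\rho_i(v)$ of largest index, and it vanishes only if all $\rho_i(v)$ vanish. Concatenating the vectors $e$ and multiplying the identities (3.1) therefore gives a block with the stated parameters.

Second, we apply (2.2) with $j=3$. The argument of the term indexed by $v$ is

$$-(A\cdot v-B)+\theta(e_0-e\cdot v)+y.$$

The last two summands have total absolute value at most $1/2$. Thus the term vanishes if $A\cdot v>B$, and it is a polynomial in $y$ if $A\cdot v<B$. We divide the vertices into three groups.

(a) Some small block has $\rho_i(v)\ne0$. These terms define $P$.

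(b) All small blocks have $\rho_i(v)=0$, but $\rho_0(v)\ne0$. Fix the variables of the large block and sum over the others. Either all terms vanish, or (3.2) applies $cd_0\ge m+4$ differences to a polynomial of degree $m+3$. The sum is zero in both cases.

(c) All $\rho_i(v)$ vanish. By (3.2), these terms give the second summand of (3.3).

Finally, we compute $P$. Partition the contributing vertices of group (a) by the largest $i$ with $\rho_i(v)\ne0$. Each part is a Cartesian product: the blocks above $i$ satisfy their equations, block $i$ has $\rho_i<0$, and all other variables are free. Over one part, the series $\sum_v(-1)^{|v|}\exp(t\,w\cdot v)$ is thus a product of factors with a bounded number of terms each. There is one factor for each constrained small block and one for each free variable.

Multiplying these factors modulo $t^{m+4}$ gives all sums $\sum_v(-1)^{|v|}(w\cdot v)^j$ with $j\le m+3$, and hence $P$, in polynomial time. The coefficient bound follows from $1\le w_i\le A_i+1$ and the bound $2^m$ on the number of vertices. ∎

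Theorem 3.2 leaves a surplus of $r=d-m-4$ differences. After $r$ further uniform variables are added, the second summand of (3.3) becomes a signed sum of narrow bumps, one at each subset sum of their lengths. The large block provides the surplus. The small blocks cancel the contributions in group (b), which we would otherwise not know how to compute.

**Lemma 3.3.** *For a power of two $k\ge2$, a block of size $O(k\log^3k)$ and order $\binom k2$, with all $g_l<k$, can be computed in time polynomial in $k$.*

*Proof.* Consider a circuit whose input lists $\sigma(0),\dots,\sigma(k-1)\in\{0,\dots,k-1\}$ in binary. It applies Batcher's sorting network [2], which has $O(k\log^2k)$ comparators, each realized with $O(\log k)$ gates. It accepts if the sorted list is $0,\dots,k-1$, that is, if $\sigma$ is a permutation. Its parity output is $\binom k2$ plus the number of exchanges performed, modulo two.

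Apply Lemma 3.4 below. Give the bit of value $2^j$ in $\sigma(i)$ the entry $i2^j$ in $e$, and give all other variables the entry zero. By the Vandermonde identity, the left side of (3.1) equals

$$(-1)^{\binom k2}\sum_\sigma\operatorname{sgn}(\sigma)\,z^{\sum_ii\sigma(i)}=\prod_{0\le i<j<k}(z^i-z^j)=z^{e_0}\prod_{0\le i<j<k}(1-z^{j-i}),$$

where $e_0=\sum_{i<j}i$. ∎

**Lemma 3.4.** *Consider a circuit of size $C$ with an acceptance output and a parity output. One can compute in polynomial time $A\in\mathbb Z_{>0}^M$ and $B\in\mathbb Z_{>0}$, with $M=O(C)$, such that projection onto the first coordinates maps the binary solutions of $A\cdot v=B$ bijectively onto the accepted inputs. For each solution, $|v|$ is congruent to the parity output modulo two.*

*Proof.* Introduce a binary variable for each input and gate. For a gate $v_3$ with inputs $v_1,v_2$, impose $v_1+v_2+2v_3+v_4=3$ with a new variable $v_4$. This determines $v_3=1-v_1v_2$ and $v_4$ uniquely. Require the acceptance output to equal one.

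Next, give each of the $M_0$ variables so far a complement through an equation $v_i+\bar v_i=1$. Exactly $M_0$ variables now equal one. Add one last variable, tied by an equation of the same form, that equals the parity output if $M_0$ is even and its complement otherwise.

In each equation, the coefficients are nonnegative and both sides are at most five. Using the equations as digits in base six produces one equivalent equation with positive coefficients. ∎

*Remark* 3.5. Lemma 3.4 is the standard subset-sum encoding with one additional variable. The Vandermonde product is a known source of polynomials with small norm and a zero of high order at $1$; see Borwein and Ingalls [3]. Goemans [8] uses sorting networks to describe permutations with few variables. Here these ideas are combined to obtain more differences than items.

## 4. Representing counting problems by one chance constraint

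This section proves that the largest feasible selections can describe any threshold condition on a counting function.

**Theorem 4.1.** *Fix a rational $\alpha\in(0,1/2)$. Given a circuit $\varphi$ of size $C$ with inputs in $\{0,1\}^p\times\{0,1\}^q$, and an integer $1\le\kappa\le2^q$, one can compute in polynomial time a uniform CCKP with $n=O(p^2\log^6(p+2)+C)$ items, an integer $K$, and an injective map $\xi\mapsto x(\xi)$ such that*

$$\{x\in\{0,1\}^n:\ \pi(x)\le\alpha,\ |x|\ge K\}=\{x(\xi):\ f(\xi)\ge\kappa\}.\tag{4.1}$$

*Each coordinate of $x(\xi)$ is one of $1$, $\xi_j$, and $1-\xi_j$, and $|x(\xi)|=K$.*

We first fix the parameters. Apply Lemma 3.4 to $\varphi$ with constant parity output one. This gives an equation $A'\cdot v=B'$ in $M$ variables, the first $p$ of which represent $\xi$. Take the smallest $k$ for which the block of Theorem 3.2 satisfies $\binom k2\ge pm+M$. Then $k=O(p\log^3(p+2)+\sqrt C)$. Put

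$$r=d-m-4\ge pm+M,\qquad G=\sum_{l=1}^dg_l,\qquad \varepsilon=\eta^{p+2},\qquad \theta=\varepsilon\eta^{p+1}/G,$$

where $\eta>0$ is a small parameter.

We write $O^*(t)$ for a quantity of absolute value at most $2^{\mathrm{poly}(C)}t$, and $\Omega^*(t)$ for a quantity at least $2^{-\mathrm{poly}(C)}t$. The polynomials may depend on $\alpha$, but not on $\eta$ or the selected items. Every requirement below that $\eta$ be small holds for $\eta=2^{-\mathrm{poly}(C)}$ with a sufficiently large polynomial, and we fix such a value. We work with real data and round them at the end.

### 4.1. Encoding choices by interval lengths

For each bit $\xi_j$ we need two sets of lengths that the polynomial in (3.3) cannot distinguish. We use the classical fact that two monic polynomials of degree $m$ differing by a constant have equal power sums of roots up to order $m-1$; see [3].

Let $\chi(y)=\prod_{i=1}^m(y-4^i)$. The values $\chi(4^i\pm1)$ are nonzero integers of opposite signs. Hence, for $0<t<1$, the polynomial $\chi-t$ has exactly one root $y_i(t)$ in each interval $(4^i-1,4^i+1)$. For $1\le j\le p$ and $1\le i\le m$, define

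$$h_{j,i,0}=2^{jm+i},\qquad h_{j,i,1}=2^{jm}\sqrt{y_i(\eta^j)},\qquad \tau_j=\sum_{i=1}^m(h_{j,i,1}-h_{j,i,0}).$$

A set $I$ of index triples is *consistent* if it equals $I_\xi:=\{(j,i,\xi_j):j\le p,\ i\le m\}$ for some $\xi$. We write $I_0$ for the case $\xi=0$ and set

$$\delta_\nu(I)=\sum_{o\in I}h_o^{2\nu}-\sum_{o\in I_0}h_o^{2\nu}.$$

**Lemma 4.2.** *We have $h_{j,i,1}-h_{j,i,0}=O^*(\eta)$, and the following hold for small $\eta$.*

(i) *If $I$ is consistent, then $\delta_\nu(I)=0$ for $1\le\nu<m$.*

(ii) *If $I$ is not consistent, then $|\delta_1(I)|\ge\eta^{p+1}$.*

(iii) *If $\xi\ne\xi'$, then $|\tau\cdot(\xi-\xi')|\ge\eta^{p+1}$.*

*Proof.* The equation $y_i(t)-4^i=t/\prod_{l\ne i}(y_i(t)-4^l)$ gives $|y_i(t)-4^i|\le t$, and then

$$y_i(t)=4^i+t/\chi'(4^i)+O^*(t^2).\tag{4.2}$$

This proves the first assertion.

(i) Apply Newton's identities to $\chi$ and $\chi-\eta^j$.

(ii) Suppose that $I$ does not contain exactly one member of every pair $(j,i,0),(j,i,1)$. Up to $O^*(\eta)$, the number $\delta_1(I)$ is then a nonempty signed sum of distinct powers of four, and the claim follows.

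Otherwise, let $E_j=\{i:(j,i,1)\in I\}$, so that

$$\delta_1(I)=\sum_{j=1}^p4^{jm}\sum_{i\in E_j}\big(y_i(\eta^j)-4^i\big).$$

An empty or full $E_j$ contributes exactly zero. We claim that every other set $E\subset\{1,\dots,m\}$ satisfies $|\sum_{i\in E}1/\chi'(4^i)|=\Omega^*(1)$. The sum over all $i$ is zero, so by passing to the complement we may assume $1\notin E$. For $2\le i<m$,

$$\frac{|\chi'(4^{i+1})|}{|\chi'(4^i)|}=\frac{4^{m-1}(4^i-1)}{4^m-4^i}>3.$$

The sum over $E$ therefore has at least half the absolute value of its first term, which proves the claim.

Take the first $j$ for which $E_j$ is neither empty nor full. By (4.2),

$$|\delta_1(I)|\ge\Omega^*(\eta^j)-O^*(\eta^{j+1})\ge\eta^{p+1}.$$

(iii) By (4.2),

$$\tau_j=2^{jm}\eta^j\sum_{i=1}^m\frac1{2^{i+1}\chi'(4^i)}+O^*(\eta^{j+1}).$$

The sum is the divided difference of $1/(2\sqrt y)$ at $4,\dots,4^m$. It is nonzero because the derivative of order $m-1$ of this function has constant sign. It is also a rational number of polynomial encoding length, so its absolute value is $\Omega^*(1)$. The first index at which $\xi$ and $\xi'$ differ now dominates, as in (ii). ∎

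### 4.2. Construction of the instance

**Short items.** These have lengths $\varepsilon\omega$ and are of three kinds.

- There are $M$ *counting items*, with $\omega_i=A'_i/B'+\tau_i$ for $i\le p$ and $\omega_i=A'_i/B'$ for $i>p$.
- There are $r-M-pm$ *padding items*, with $\omega=4$.
- There are $2pm$ *optional items*, one for each triple $o$, with $\omega_o=2h_o\ge4$.

For small $\eta$, we have $\|\tau\|_1\le1/(2B')$, so every $\omega$ is at least $1/(2B')$. A set $I$ of $pm$ optional items, together with all counting and padding items, comprises $r$ short items. Let $X_I=\varepsilon\sum_i\omega_i(U_i-\frac12)$ be their centered total volume.

For $I=I_\xi$, let $\omega^\xi\in\mathbb R^r$ list their scaled lengths. Then

$$\omega^\xi\cdot v=1+\tau\cdot\xi\ \text{ has exactly } f(\xi)\text{ binary solutions, all with }|v|\text{ odd},\tag{4.3}$$

and every other binary $v$ misses the right side by at least $\eta^{p+1}$. Indeed, a vector using a padding or optional item overshoots by at least two. For any other vector the difference is

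$$(A'\cdot v-B')/B'+\sum_{j\le p}\tau_j(v_j-\xi_j),$$

so both claims follow from Lemmas 3.4 and 4.2(iii).

**Long items.** Take the $m$ items of Theorem 3.2 and two items of length $W=\lceil(B+2)/(1-2\alpha)\rceil$. Their total volume is $R=S+WU'+WU''$. For $0\le s\le W$, formula (2.2) gives

$$\Gamma(s):=\mathbb E\,T_1(R-s)=\mathbb ER-s+W^{-2}\,\mathbb E\,T_3(s-S).\tag{4.4}$$

By Theorem 3.2, for $|y|\le1/4$,

$$\Gamma(B_\theta+y)=Q(y)+Z(y),\qquad Z(y):=\frac{\Delta_{\theta g_1}\cdots\Delta_{\theta g_d}T_{m+3}(y)}{W^2\prod_iw_i}.\tag{4.5}$$

Here $Q$ is a computable polynomial of degree at most $m+3$ with coefficients $O^*(1)$. Since $d>m+3$, the function $Z$ vanishes outside $[0,\theta G]$. It follows that $Z=O^*(\varepsilon^{m+3})$ everywhere.

Let $\psi$ be the density of $\sum_lg_lU_l$. It is symmetric and unimodal on $[0,G]$, so $1/G\le\psi(G/2)\le1$. Define

$$y^*=\frac{\theta G}2+\varepsilon\Big(1-\frac{\|\omega^0\|_1}2\Big),\qquad \bar Q(y)=\mathbb E\,Q(y-X_{I_0}),\qquad \gamma_\xi=\frac{\psi(G/2)\,\theta^{d-1}\prod_lg_l}{W^2\,\varepsilon^r\prod_iw_i\prod_i\omega^\xi_i}.$$

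We have $\gamma_\xi=O^*(\varepsilon^{m+3})$ and $\gamma_\xi/\gamma_0=1+O^*(\eta)$. The last long item has length

$$V=\frac{\bar Q(y^*)-(\kappa-\frac12)\gamma_0}{\alpha}.\tag{4.6}$$

Since $\mathbb ER\ge W$, for small $\eta$ we obtain

$$\alpha V=\Gamma(B_\theta)+O^*(\varepsilon)\ge\mathbb ER-B-2\ge2\alpha\,\mathbb ER.$$

Thus $V$ is at least $2\,\mathbb ER$, the largest value of $R$. Conditioning on $R$ yields

$$\mathrm{Prob}(VU+R>V+s)=\Gamma(s)/V\qquad\forall s\ge0.\tag{4.7}$$

**Locations and capacity.** Since $Z(y)=0$ for $y\le0$, differentiating (4.4) gives

$$-1\le Q'(0)\le-\tfrac12,\qquad Q''(0)=\Omega^*(1),\qquad Q'''(0)\ge0,\qquad Q''''(0)\ge0.\tag{4.8}$$

In detail, $Q'(0)=-\mathrm{Prob}(R>B_\theta)$, where $R$ is symmetric and $B_\theta\le\mathbb ER$. Next, $W^2Q''(0)\ge\mathbb E\,T_1(1-S)=1/((m+1)!\prod_iw_i)$. The last two derivatives are $W^{-2}$ times the distribution function and the density of $S$ at $B_\theta$.

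Because $\bar Q^{(j)}(y^*)=Q^{(j)}(0)+O^*(\varepsilon)$, the numbers

$$\varrho_\nu=\bar Q^{(2\nu)}(y^*)/\bar Q'(y^*),\qquad \nu=1,2,$$

are well defined and are $O^*(1)$. For each optional item, set

$$\lambda_o=\frac{\varrho_1\varepsilon^2h_o^2}{6}-\frac{\varrho_2\varepsilon^4h_o^4}{180},\qquad\text{and write }\lambda(I)=\sum_{o\in I}\lambda_o.$$

The interval of optional item $o$ has midpoint $L+\lambda_o$. All other intervals have left endpoint zero. With $H$ the sum of the midpoints of the counting and padding items, put

$$b_0=V+B_\theta+y^*+H+\lambda(I_0),\qquad L=b_0+pm+3,\qquad b=b_0+pmL.$$

Finally, let $K=m+3+r$. The number of items is $n=K+pm=O(k^2)$. The vector $x(\xi)$ selects $I_\xi$ and all nonoptional items.

### 4.3. Analysis of the violation probability

*Proof of Theorem 4.1.* For small $\eta$, each optional volume is at least $L-1$. A selection with more than $pm$ optional items therefore always has volume above $b+1$. Any other selection with at least $K$ items consists of all nonoptional items and a set $I$ of exactly $pm$ optional items. By (4.5) and (4.7), its violation probability $\pi_I$ satisfies

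$$V\pi_I=\mathbb E\,Q(Y_I)+\mathbb E\,Z(Y_I),\qquad Y_I:=y^*-\lambda(I)+\lambda(I_0)-X_I.\tag{4.9}$$

Here (4.5) applies because $Y_I=O^*(\varepsilon)$.

Let $D$ denote differentiation. On polynomials, averaging over a centered uniform variable of half-length $t$ is the operator

$$\frac{\sinh(tD)}{tD}=\exp\Big(\sum_{\nu\ge1}\beta_\nu t^{2\nu}D^{2\nu}\Big),\qquad \beta_1=\frac16,\quad \beta_2=-\frac1{180},\quad |\beta_\nu|\le1.$$

Translation by $-t$ is $\exp(-tD)$. Writing $\delta_\nu=\delta_\nu(I)$, we obtain

$$\mathbb E\,Q(Y_I)=\Big[\exp\Big(\sum_{\nu=1}^2\beta_\nu\varepsilon^{2\nu}\delta_\nu(D^{2\nu}-\varrho_\nu D)+\sum_{\nu\ge3}\beta_\nu\varepsilon^{2\nu}\delta_\nu D^{2\nu}\Big)\bar Q\Big](y^*).\tag{4.10}$$

All series terminate, since $D^{m+4}\bar Q=0$.

First, suppose that $I$ is not consistent. By the choice of $\varrho_\nu$, we have $(D^{2\nu}-\varrho_\nu D)\bar Q(y^*)=0$ for $\nu=1,2$. Expanding (4.10) therefore gives

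$$\mathbb E\,Q(Y_I)=\bar Q(y^*)+\frac{\varepsilon^4\delta_1^2}{72}\big(\bar Q''''-2\varrho_1\bar Q'''+\varrho_1^2\bar Q''\big)(y^*)+O^*(\varepsilon^6).$$

We have $\varrho_1=Q''(0)/Q'(0)+O^*(\varepsilon)$. By (4.8), the expression in parentheses is at least $Q''(0)^3-O^*(\varepsilon)=\Omega^*(1)$. Lemma 4.2(ii) then shows that the middle term is $\Omega^*(\varepsilon^4\eta^{2p+2})$. The remainder and $\mathbb E\,Z(Y_I)$ are both $O^*(\varepsilon^6)=O^*(\varepsilon^4\eta^{2p+4})$. Hence $V\pi_I\ge\bar Q(y^*)$ for small $\eta$, and (4.6) gives

$$V(\pi_I-\alpha)\ge\gamma_0/2.\tag{4.11}$$

Second, suppose that $I=I_\xi$. Since $2m>m+3$, Lemma 4.2(i) and (4.10) give $\mathbb E\,Q(Y_I)=\bar Q(y^*)$. Also, $\lambda(I)=\lambda(I_0)$ and $\|\omega^\xi\|_1=\|\omega^0\|_1+2\tau\cdot\xi$, so

$$Y_I=\frac{\theta G}2+\varepsilon(1+\tau\cdot\xi)-\varepsilon\sum_{i=1}^r\omega_i^\xi U_i.$$

Differentiating the case $j=0$ of (2.2) gives

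$$\Delta_{\theta g_1}\cdots\Delta_{\theta g_d}T_{d-1}(y)=\theta^{d-1}\Big(\prod_lg_l\Big)\psi(y/\theta).$$

Now apply (2.2) to the $r$ short items. As $m+3+r=d-1$,

$$\mathbb E\,Z(Y_I)=\frac{\gamma_\xi}{\psi(G/2)}\sum_{v\in\{0,1\}^r}(-1)^{|v|}\,\psi\Big(\frac G2+\frac{G\,(1+\tau\cdot\xi-\omega^\xi\cdot v)}{\eta^{p+1}}\Big).$$

The argument of $\psi$ lies outside $[0,G]$ unless $v$ solves (4.3). Consequently, $\mathbb E\,Z(Y_I)=-\gamma_\xi f(\xi)$. For small $\eta$ we have $|\gamma_\xi/\gamma_0-1|\le2^{-q-2}$, and therefore

$$\Big|V(\pi_I-\alpha)-\gamma_0\big(\kappa-\tfrac12-f(\xi)\big)\Big|\le\gamma_0/4.\tag{4.12}$$

Inequalities (4.11) and (4.12) prove (4.1) for the real instance. They also show that $V|\pi_I-\alpha|\ge\gamma_0/4$ for every $I$.

Finally, we round the data. With $\eta$ fixed, $\gamma_0$ and all lengths are at least $2^{-\mathrm{poly}(C)}$. The numbers $h_o$ can be approximated by bisection. The polynomial $Q$ is computed by Theorem 3.2, and $\psi(G/2)$ is computed by expanding $\prod_l(1-z^{g_l})$, which has polynomial degree. The remaining data are obtained by polynomially many arithmetic operations, in which all values and all reciprocals of divisors are bounded by $2^{\mathrm{poly}(C)}$. Thus any polynomial number of their digits can be computed in polynomial time.

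Round $b$ and all nonzero endpoints to dyadic rationals, with errors below $\gamma_0/(8(n+1))$ and small enough to keep all lengths positive. Under the natural coupling, total volume minus capacity changes by at most $\gamma_0/8<1$. Selections with too many optional items remain infeasible. For the selections in (4.9), the original total volume has density at most $1/V$, so $V\pi_I$ changes by at most $\gamma_0/8$. Hence (4.1) is preserved. Scaling by the common denominator gives integer data. ∎

## 5. Applications and limitations

Section 5.1 applies Theorem 4.1 to exact solution methods. Section 5.2 examines the assumptions of Theorem 2.1.

### 5.1. Lower bounds for exact reformulations

Fix a rational $\alpha\in(0,1/2)$. By the correspondence in section 2, the following statements hold for both the uniform CCKP and the DR-CCKP.

**Corollary 5.1.** (i) *Unless $\mathsf{NP}^{\mathsf{PP}}=\mathsf P^{\mathsf{PP}}$, the problem with unit profits has no exact polynomial-time algorithm, even with oracles for exact violation probabilities and for mixed-integer linear programming.*

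(ii) *Suppose that the feasible set of every instance is the projection of a mixed-integer linear system whose encoding length is polynomial in that of the instance. Then $\mathsf{PP}\subseteq\mathsf{NP}/\mathrm{poly}$, and the polynomial hierarchy collapses. The systems need not be efficiently constructible.*

*Proof.* (i) Both oracles can be simulated in polynomial time with a $\mathsf{PP}$ oracle. Apply Theorem 2.1(i).

(ii) The words of length $p$ in a $\mathsf{PP}$ language form a set $\{\xi:f(\xi)\ge\kappa\}$ for a circuit of polynomial size. Take as advice the map $x(\cdot)$ from Theorem 4.1 and the system for the corresponding instance. A word $\xi$ belongs to the language exactly when the system is feasible with $x=x(\xi)$, which is an $\mathsf{NP}$ condition. In particular, $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$, which collapses the hierarchy to its third level [19]. ∎

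The next bound needs no complexity assumption. It combines Theorem 4.1 with the familiar use of the inner product function against linear threshold tests; see, for example, [15].

**Corollary 5.2.** *For every $\nu\ge1$, there is an instance with unit profits and $n=O(\nu^2\log^6(\nu+2))$ items with the following property. Suppose that $N$ systems, each consisting of at most $c$ real linear inequalities in $x\in\{0,1\}^n$, admit only feasible solutions and together admit every optimal solution. Then*

$$N\ge2^{\nu/2-1}(\nu+2)^{-c}.$$

*Proof.* Apply Theorem 4.1 with $p=2\nu$, $q=0$, and $\kappa=1$, to a circuit of size $O(\nu)$ that accepts $(\xi',\xi'')$ when $\xi'\cdot\xi''$ is even. At least $2^{2\nu-1}$ pairs are accepted, and they correspond to the optimal solutions.

Call a set of pairs *diagonal* if it is a union of rectangles $E_t\times F_t$, with the $E_t$ pairwise disjoint and the $F_t$ pairwise disjoint. Intersections of diagonal sets are diagonal.

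After substituting $x(\xi',\xi'')$, each inequality compares a function of $\xi'$ with a function of $\xi''$. Replace their values by their ranks, written with $\nu+1$ bits. Distinguishing equality and the position of the first differing bit partitions the solutions into at most $\nu+2$ diagonal sets. The pairs admitted by one system therefore form a union of at most $(\nu+2)^c$ diagonal sets.

In every rectangle that occurs, all inner products are even. Its sides span orthogonal subspaces of $\mathbb F_2^\nu$, so $|E_t||F_t|\le2^\nu$. By the Cauchy–Schwarz inequality, each diagonal set has at most

$$2^{\nu/2}\sum_t\sqrt{|E_t||F_t|}\le2^{3\nu/2}$$

elements. Thus $N(\nu+2)^c2^{3\nu/2}\ge2^{2\nu-1}$. ∎

The binary programs in [18, Theorem 4.1] have one inequality and two equations, which corresponds to $c=5$. Whatever additive statistics and protection levels are substituted into that form, an exact decomposition needs $2^{\Omega(\sqrt n/\log^3n)}$ programs on these instances.

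### 5.2. The role of the assumptions

**Proposition 5.3.** *The uniform CCKP has the following properties.*

(i) *For $\alpha=1/2$ and unit profits, it is solvable in polynomial time.*

(ii) *For rational $\alpha$, unit profits, and a bounded number of distinct interval lengths, it is solvable in polynomial time.*

(iii) *For rational $\alpha$ and interval lengths encoded in unary, its decision version is in $\mathsf{NP}$.*

*Proof.* (i) The total volume is symmetric and has a unique median. The constraint is therefore $\sum_i(s_i+t_i)x_i/2\le b$, and sorting solves the problem.

(ii) With $\ell$ distinct lengths, enumerate the at most $(n+1)^\ell$ possible vectors of item counts. Within each length, select the items with the smallest left endpoints. After equal terms are grouped, (2.2) has at most $(n+1)^\ell$ terms.

(iii) Expanding $\prod_{i:x_i=1}(1-z^{t_i-s_i})$ evaluates (2.2) in polynomial time, so $x$ is a certificate. ∎

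## 6. Conclusions

For every fixed rational risk tolerance in $(0,1/2)$, the exact MATPD model is $\mathsf{NP}^{\mathsf{PP}}$-complete, even with unit profits. The same holds for the CCKP with independent uniform volumes. Under the complexity assumptions of Corollary 5.1, neither free evaluation of the violation probability nor a compact mixed-integer linear formulation can give a general exact counterpart of the method in [18]. Corollary 5.2 limits its form of decomposition unconditionally.

Two questions remain open. Our instances use lengths on exponentially different scales, and we do not know whether completeness persists when all lengths are within a constant factor of one another. We also do not know whether the bound in Corollary 5.2 can be raised to $2^{\Omega(n)}$ for fixed $c$.
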